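# Two Local Steps Suffice: Undoing Secure Aggregation in Federated Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

Secure aggregation shows a federated learning server only the sum of its clients' updates. The sum may leak samples, but it is meant to hide which client contributed what. We prove that local steps remove this protection for networks with a wide first ReLU layer. From one round of unmodified FedAvg, a passive server can recover every input and the exact partition of the inputs among clients, in polynomial time and at polynomial width. The attack allows an arbitrary network after the first two layers and more samples than input dimensions. Two local steps suffice, whereas one step reveals nothing about the partition. For scalar outputs and well-conditioned inputs, width nearly linear in the number of samples already determines every client's dataset exactly, and linear width is necessary. The proofs isolate a second-order term in the aggregate that couples two samples only if the same client holds both.

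## 1 Introduction

In Federated Averaging (FedAvg; McMahan et al., 2017), clients take several gradient steps on their own data and a server averages the results. A single client's update can expose its data, so deployments use secure aggregation (Bonawitz et al., 2017), which reveals only the sum. How much privacy this sum provides is a standing question (Kairouz et al., 2021; Elkordy et al., 2023).

The sum can be separated by a server that tampers with the model (Pasquini et al., 2022; Zhao et al., 2024), or that compares many rounds with different participants (Lam et al., 2021). Against a server that follows the protocol and sees one round, there is a good argument for safety. A sum of gradients does not depend on how the samples are divided among clients, so even perfect inversion returns an anonymous pool. This argument does not cover local steps, and Marchand et al. (2023) showed experimentally that recovered samples can often be grouped by client. We therefore ask:

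<p align="center"><i>Can a passive server recover each client's entire dataset from a single aggregated update?</i></p>

To our knowledge, no earlier theorem answers this. Existing inversion guarantees concern one batch. Wang et al. (2023) approximately invert one gradient at a chosen model. SPEAR (Dimitrov et al., 2024) is exact, but its search is exponential in the batch size. Neither separates clients.

**Our contributions.** We show that the answer is yes for wide networks.

1. We give a polynomial-time attack that recovers all inputs and their exact partition (Theorem 1). It applies in any round in which the neurons are still near their random initialization, and it tolerates inverse-polynomial relative noise. We verify its conditions for standard two-layer classifiers (Proposition 2).
2. For scalar outputs, we determine the width at which exact recovery becomes possible. With $n$ well-conditioned samples in total, nearly linear width suffices (Theorem 2) and linear width is necessary (Proposition 3).
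3. We show that two local steps are enough and that one is not (Propositions 2 and 3).
4. For arbitrary global models and step sizes, we show that one local epoch reveals the partition once the pooled inputs are known, under a non-degeneracy condition (Theorem 3).

**Related Work.** The closest work is SRATTA (Marchand et al., 2023), which first observed that local steps can link samples despite secure aggregation. It uses a data prior to recognize neurons updated by a single sample, and groups samples through activations that appear during local training. Its grouping rule is sound, but how much it recovers is measured empirically. Our attack uses neurons whose activations do not change, needs no data prior, and provably recovers the whole partition. We use the expansion of weights into per-sample coefficients of Cao et al. (2022), in the FedAvg form of Jhunjhunwala et al. (2025). Appendix A credits the other techniques.

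## 2 Problem Setup

**Data.** There are $n\ge2$ samples, partitioned among clients into nonempty sets $I_1,\dots,I_K$. The inputs $x_i\in\mathbb R^d$ are unit vectors with positive first coordinate, and $G_{il}=\langle x_i,x_l\rangle$. They are fixed before the network is initialized.

**Network.** Neuron $r\in[m]$ has parameters $\theta_r=(w_r,a_r)\in\mathbb R^d\times\mathbb R^p$. With $\sigma(z)=\max(z,0)$ and $\alpha=m^{-1/2}$, the first two layers compute
$$f(x)=\alpha\sum_{r=1}^m a_r\,\sigma(\langle w_r,x\rangle)\in\mathbb R^p .$$
Sample $i$ has loss $\ell_i(f(x_i),\vartheta)$. The function $\ell_i$ contains the label and any further layers, with parameters $\vartheta$. A first layer with biases acts on vectors $(1,\tilde x_i)$. By homogeneity, their norms can be absorbed into $\ell_i$, which gives the normalization above. The initial neurons $\theta_r^{\rm init}$ are independent standard Gaussian vectors.

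**The FedAvg Algorithm.** The server broadcasts $(\theta_r)_r$ and $\vartheta$. Each client takes gradient steps $s=0,1,\dots$ on all parameters. Clients may use different minibatches, step sizes and numbers of steps.

If step $s$ has step size $\eta$ and a minibatch $\mathcal B\ni i$, the *signal* of sample $i$ is $g_i^s=-\eta|\mathcal B|^{-1}\nabla_f\ell_i\in\mathbb R^p$, evaluated at the local iterate. Otherwise $g_i^s=0$. Put $\bar g_i=\sum_sg_i^s$ and $\chi_i(w)=\mathbf 1[\langle w,x_i\rangle>0]$. At client $k$, each neuron follows
$$w^{s+1}=w^s+\alpha\sum_{i\in I_k}\chi_i(w^s)\langle a^s,g_i^s\rangle x_i,\qquad a^{s+1}=a^s+\alpha\sum_{i\in I_k}\sigma(\langle w^s,x_i\rangle)\,g_i^s. \tag{1}$$

**The Server's View.** Let $(\Delta w_r,\Delta a_r)$ be the change in neuron $r$, summed over clients. The server receives these sums, possibly with independent mean-zero noise of variance at most $\nu^2$ per coordinate. This covers stochastic rounding.

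The server knows the broadcast model, $n$, and the parameters $q,\Lambda$ below. It need not know the clients' minibatches or step sizes. A sum cannot reveal client names, so the goal is the unordered partition $\{I_1,\dots,I_K\}$. One known sample of a client then identifies that client's whole dataset.

## 3 Main Results

We first define the neurons that the attack uses and decompose the aggregate. We then state the guarantees, give the lemmas behind them, and consider arbitrary global models.

### 3.1 Stable Neurons

**Definition 1.** Neuron $r$ is *stable* if $\chi_i(w_r^s)=\chi_i(w_r)$ for every sample $i$ and every local step $s$ of the client holding $i$.

A stable neuron evolves linearly. Its activation pattern in the broadcast model selects the samples that act on it.

### 3.2 Decomposition of the Aggregate

Summing (1) over steps gives the following, where $(w_r^s,a_r^s)$ is the iterate of the client holding $i$.

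**Proposition 1.** Let $\rho_{ri}=\sum_s\chi_i(w_r^s)\langle a_r^s,g_i^s\rangle$. Client $k$ changes $w_r$ by $\alpha\sum_{i\in I_k}\rho_{ri}x_i$. Hence $\Delta w_r=\alpha\sum_{i=1}^n\rho_{ri}x_i$.

For linearly independent inputs, knowing the inputs and the partition therefore reveals each client's own first-layer update.

### 3.3 Recovery Guarantees

**Condition 1.** For an integer $q\ge1$, a number $\Lambda\ge2$ and $\kappa=1/\Lambda$:

- **(C1)** Every input has first coordinate at least $\kappa$. Every set of at most three inputs has Gram matrix $\succeq\kappa I$. The tensors $x_i^{\otimes q}$ have Gram matrix $\succeq\kappa I$.
- **(C2)** The broadcast model satisfies $\|\theta_r-\theta_r^{\rm init}\|\le\alpha\Lambda$ for all $r$.
- **(C3)** Every client has $\sum_{i\in I_k}\sum_s\|g_i^s\|\le\Lambda$. Every sample has $\max_s\|g_i^s\|\ge\kappa$, and its nonzero signals lie within angle $\pi/4-\kappa$ of some unit vector $v_i$.
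- **(C4)** Call distinct $i,l\in I_k$ *linked* if $|G_{il}|\ge\kappa$ and $\|g_i^s\|,\|g_l^{s'}\|\ge\kappa$ for some steps $s\ne s'$. These links connect each $I_k$.

Condition (C1) allows $n\gg d$. For example, let $x_i=(1,\xi_i)/\sqrt2$ with independent uniformly random unit vectors $\xi_i$, and let $d\to\infty$. If $n\le d^b$, then (C1) holds with high probability for any fixed $q>2b$ and a constant $\kappa$. If $n\le d/2$, it holds with $q=1$. In both cases $G_{il}\approx1/2$ for $i\neq l$.

Condition (C2) is automatic in the first round. After $t\le1/(\alpha\Lambda)$ noiseless rounds obeying the upper bound in (C3), it holds with $\Lambda$ enlarged by the factor $2t\max_r\|\theta_r^{\rm init}\|$ (Appendix B).

With one local epoch, each sample has a single signal, so the angle requirement holds for every architecture. Condition (C3) then only asks that gradients neither vanish nor explode.

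**Theorem 1 (Efficient Recovery).** Fix $q$. There is a polynomial $P$ in $n,d,p,\Lambda,1/\varepsilon,1/\delta$ and an algorithm running in time $\mathrm{poly}(m,P)$ with the following guarantee. Suppose (C1) holds, $m\ge P$ and $\nu\le\alpha/P$. With probability $1-\delta$ over the initialization, in every round satisfying (C2)–(C4), the algorithm returns the following with probability $1-\delta$, up to a relabeling of the samples:

1. estimates of every $x_i$ and $\bar g_i$ with Euclidean error at most $\varepsilon$;
2. the exact partition $\{I_1,\dots,I_K\}$;
3. if $q=1$, $\nu=0$ and arithmetic is exact, the exact inputs and the exact first-layer update of each client.

For standard classifiers, the conditions on the signals follow from the training procedure.

**Proposition 2.** Let $\ell_i$ be the softmax cross-entropy of $f(x_i)$, or the logistic loss if $p=1$. Suppose that (C1) and $\min_{i,l}|G_{il}|\ge\kappa_0$ hold with parameter $\kappa_0$. Let each client hold at most $N$ samples and take between $2$ and $\tau$ steps of size $\eta\le1$ on nonempty minibatches, using every sample at some step $s\le1/\eta$. If $m\ge C(p+\log(n/\delta))$ for a large absolute constant $C$, then with probability $1-\delta$ the first round satisfies Condition 1 with
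$$\Lambda=\mathrm{poly}(1/\kappa_0,N,p,\tau,1/\eta)\,e^{O(\sqrt{\log(np/\delta)})}.$$
Moreover, any estimate of $\bar g_i$ with error below $\kappa/4$ reveals the label.

The polynomial in Theorem 1 is large. The information itself is present at a much smaller width.

**Theorem 2 (Nearly Linear Width).** Let $p=q=1$ and $\nu=0$, assume (C1), and consider the first round. There is a fixed polynomial $Q$ such that the following holds when
$$m\ge n\cdot Q\big(\Lambda,\log(mn/\delta)\big).$$
With probability $1-\delta$, whenever (C3) and (C4) hold, a decoder recovers the inputs, the partition and each client's first-layer update exactly.

We do not claim that this decoder finds the inputs efficiently. Its remaining steps take polynomial time.

**Proposition 3 (Limits).**

1. If every client takes one full-batch step, with a common step size and dataset size, then the aggregate is the same for all partitions of the pooled data into sets of that size.
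2. Consider the two-layer network with logistic loss, with the broadcast model, labels, partition and schedules fixed. If $m(d+1)<n(d-1)$ and the inputs have a joint density on $(S^{d-1})^n$, then every measurable decoder recovers them exactly with probability zero.

In the random example with $n\le d/2$ and constant $N,\tau,\eta,\delta$, Proposition 2 gives $\Lambda=n^{o(1)}$. The width threshold for exact recovery is therefore $m=n^{1+o(1)}$.

### 3.4 Impact of Local Steps on the Aggregate

Suppose sample $l$ moves $w_r$ at one step. This changes the neuron's activation on sample $i$ at a later step, and hence changes the update to $a_r$. The effect requires both samples to activate the neuron and both to be on the same client.

**Lemma 1.** Assume (C3) and $\alpha\Lambda\le1$. For a stable neuron, writing $\chi_i=\chi_i(w_r)$,
$$\Delta a_r=\alpha\sum_i\chi_i\,\bar g_ix_i^\top w_r+\alpha^2\sum_{i\le l}\chi_i\chi_l\,M_{il}\,a_r+e_r,\qquad\|e_r\|\le n\alpha^3\Lambda^3\|\theta_r\|. \tag{2}$$
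The matrices $M_{il}$ do not depend on $r$. They vanish if $i$ and $l$ belong to different clients. For distinct samples of one client,
$$M_{il}=G_{il}\sum_{s'<s}\big(g_i^s(g_l^{s'})^\top+g_l^s(g_i^{s'})^\top\big).$$

**Lemma 2.** Under (C3), linked samples satisfy $\|M_{il}\|\ge\kappa^5/4$.

Equation (2) is a linear model in the features
$$\varphi(w,a)=\big((\chi_i(w)\,w)_i,\ (\chi_i(w)\chi_l(w)\,a)_{i\le l}\big).$$
These features are quantitatively independent, even when $n\gg d$.

**Lemma 3.** Under (C1), standard Gaussian $(w,a)$ satisfies $\mathbb E[\varphi\varphi^\top]\succeq\lambda I$, where $\lambda=1/\mathrm{poly}(n,\Lambda)$.

The attack now has three steps.

1. Estimate the inputs by tensor decomposition of the first-order term.
2. Keep the neurons that are far from all estimated activation boundaries. They are stable, and their features are known exactly.
3. Regress $\Delta a_r$ on $\varphi(\theta_r)$. Join $i$ and $l$ when the estimate of $M_{il}$ is large, and return the connected components.

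The second step is why approximate inputs suffice. They are used only to read signs, so their error does not contaminate the much smaller second-order term.

### 3.5 Pre-Trained Models and Large Steps

Recovering the partition does not inherently require random weights or small steps. Suppose each sample is used in exactly one step, and each client takes at least two steps on nonempty minibatches. Let $g_i$ be the signal of sample $i$, and let $h_i\in\mathbb R^m$ be its hidden activations at that step. Write $l\prec i$ if the same client uses $l$ at an earlier step than $i$. Let $W$ and $A$ have rows $w_r^\top$ and $a_r^\top$.

**Theorem 3.** Let the broadcast model and step sizes be arbitrary, let $\nu=0$, and let the inputs be linearly independent. Suppose $\langle g_l,g_i\rangle\ne0$ whenever $l\prec i$. Suppose also that for each $i$, the matrix $[A,(h_l)_{l\ne i}]$ restricted to the rows $\{r:\rho_{ri}\ne0\}$ has full column rank. Then, given the pooled inputs, the server can compute the partition and each client's sequence of minibatches in polynomially many arithmetic operations.

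The matrix has $n+p-1$ columns. We do not verify its rank for any particular pre-trained model.

## 4 Conclusion and Future Work

Secure aggregation hides the assignment of samples to clients when they take one step. For the wide networks studied here, a second step reveals that assignment together with the data.

The efficient attack needs a wide first layer near its initialization, and we have not tested it experimentally. Our width lower bound excludes only exact recovery and is not a privacy guarantee. It remains open to find the inputs efficiently at nearly linear width, and to determine how much noise hides the partition.

## A Additional Related Work

**Inversion and reconstruction.** Dimitrov et al. (2022) and Ghosh and Bhattacharya (2026) invert multi-step updates by optimization. Kariyappa et al. (2023) and Shariati and Alambardar Meybodi (2026) recover large batches from summed gradients. Smorodinsky et al. (2024), Iurada et al. (2025) and Tansley et al. (2026) prove reconstruction results for centrally trained models. Elkordy et al. (2023) bound the information that an aggregate carries about one update. Their bounds decrease with the number of clients but grow with the number of parameters, so they do not conflict with our results.

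**Techniques.** Recovering directions from Hermite tensors follows Janzamin et al. (2015) and Wang et al. (2023). SPEAR also uses exact ReLU zeros. Second-order expansions of local SGD appear in Nichol et al. (2018). Lemma 3 is a quantitative, two-hyperplane version of the argument by which Du et al. (2019) show that the ReLU kernel is nonsingular. Appendix D uses the small-ball method (Koltchinskii and Mendelson, 2015).

## B Notation and Preliminaries

The symbols $c,C,\lesssim,\gtrsim$ involve only absolute constants. We show failure probabilities $O(\delta)$, which suffices after rescaling $\delta$.

Define
$$H_i^s=\begin{pmatrix}0&x_i(g_i^s)^\top\\ g_i^sx_i^\top&0\end{pmatrix},\qquad\text{so that }\|H_i^s\|=\|g_i^s\|.$$
Then (1) reads
$$\theta^{s+1}=\Big(I+\alpha\sum_{i\in I_k}\chi_i(w^s)H_i^s\Big)\theta^s. \tag{3}$$
Under (C3) and $\alpha\Lambda\le1$, every neuron therefore satisfies
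$$\|\theta_r^s-\theta_r\|\le(e^{\alpha\Lambda}-1)\|\theta_r\|\le2\alpha\Lambda\|\theta_r\|. \tag{4}$$
Averaging over clients preserves the first bound. So $t$ rounds move a neuron by at most $(e^{t\alpha\Lambda}-1)\|\theta_r^{\rm init}\|$, which proves the remark on (C2).

Since $\sigma$ is 1-Lipschitz, (4) also gives, for every neuron,
$$\Big\|\Delta a_r-\alpha\sum_i\sigma(\langle w_r,x_i\rangle)\,\bar g_i\Big\|\le2n\alpha^2\Lambda^2\|\theta_r\|. \tag{5}$$

We use the stability of Jennrich's algorithm.

**Fact 1** (Bhaskara et al., 2014, Section 2). Let $T=\sum_{i\le n}u_i\otimes u_i'\otimes u_i''$, with all dimensions at most $B$. Suppose the matrices $[u_i]$ and $[u_i']$ have full column rank and condition number at most $B$. Suppose all factors have norm in $[1/B,B]$, and the lines spanned by the $u_i''$ make pairwise angles at least $1/B$. Given $T$ up to error $1/\mathrm{poly}(B,1/\zeta)$, a randomized polynomial-time algorithm returns every rank-one term up to error $\zeta$, with probability at least $2/3$.

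Repeating the algorithm and keeping an output close to a majority of the others reduces the failure probability to $\delta$, at the cost of a constant factor in the error.

## C Proof of Theorem 1

Let $\mathsf P$ denote a polynomial in $n,d,p,\Lambda,1/\varepsilon,1/\delta,\log m$, which may change between occurrences. Any fixed requirement $\mathsf P\alpha\le1$ holds when $P$ is large enough.

With probability $1-\delta$, all neurons satisfy $\|\theta_r^{\rm init}\|\le R-1$, where $R=\sqrt{d+p}+\sqrt{2\log(m/\delta)}+1$. Then $\|\theta_r\|\le R$ by (C2). Choose an inverse-polynomial $\gamma$ with
$$\big(3n\gamma\,\mathbb E\|\varphi\|^4\big)^{1/2}\le\lambda/2,$$
and put $\varepsilon'=\min\{\varepsilon,\kappa/2,\gamma/(2R)\}$. Split the neurons into two halves of equal size, discarding one if necessary.

**Step 1: Approximate inputs.** Let $j=2q+2$ and let $\mathrm{He}_j$ be the Hermite tensor of order $j$. Gaussian integration by parts gives, for unit $x$,
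$$\mathbb E[\sigma(\langle w,x\rangle)\mathrm{He}_j(w)]=\sigma_jx^{\otimes j},\qquad|\sigma_j|=(j-3)!!/\sqrt{2\pi}.$$
By Chebyshev's inequality, with probability $1-\delta$ the corresponding average over the first half of the $w_r^{\rm init}$ has error at most $\mathsf P\alpha$ for every $x=x_i$. This event does not involve the signals. By (C2), replacing $w_r^{\rm init}$ with $w_r$ adds error at most $\mathsf P\alpha$.

The server averages $\mathrm{He}_j(w_r)\otimes\Delta a_r/\alpha$ over this half. By (5), and Chebyshev's inequality for the noise, the result is within $\mathsf P\alpha$ of
$$T=\sum_ix_i^{\otimes q}\otimes x_i^{\otimes q}\otimes\big(\sigma_j\,x_i^{\otimes2}\otimes\bar g_i\big).$$

We check the hypotheses of Fact 1. The matrix $[x_i^{\otimes q}]$ has singular values in $[\sqrt\kappa,\sqrt n]$. Condition (C3) gives $\kappa/\sqrt2\le\langle v_i,\bar g_i\rangle\le\|\bar g_i\|\le\Lambda$. The third factors have pairwise absolute cosines at most $G_{il}^2\le1-\kappa$.

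Hence every rank-one term is recovered to any required inverse-polynomial accuracy. Unfold each term along its first index of dimension $d$, and let $\hat x_i$ be the top left singular vector with positive first coordinate. Contract the term with $\hat x_i^{\otimes j}/\sigma_j$ to estimate $\bar g_i$. For large enough $P$, both estimates have error at most $\varepsilon'$. This proves part 1.

**Step 2: Stable neurons.** Let $\mathcal R$ contain the second-half neurons with $|\langle w_r,\hat x_i\rangle|\ge2\gamma$ for all $i$. For these neurons, $\langle w_r,x_i\rangle$ has the same sign and magnitude greater than $\gamma$. By (4) they are stable, and the server knows $\varphi(\theta_r)$ exactly.

The set $\mathcal R$ contains the set $\mathcal R_0$ of second-half neurons with $|\langle w_r^{\rm init},x_i\rangle|\ge3\gamma$ for all $i$. A Gaussian neuron fails this test with probability at most $3n\gamma$. Lemma 3, Cauchy–Schwarz and the choice of $\gamma$ give
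$$\mathbb E[\varphi\varphi^\top\mathbf 1_{\mathcal R_0}]\succeq(\lambda/2)I.$$
On $\mathcal R_0$, condition (C2) preserves all signs and changes $\varphi$ by at most $\mathsf P\alpha$. Chebyshev's inequality now shows that, with probability $1-\delta$ over the initialization,
$$\sum_{r\in\mathcal R}\varphi(\theta_r)\varphi(\theta_r)^\top\succeq\sum_{r\in\mathcal R_0}\varphi(\theta_r)\varphi(\theta_r)^\top\succeq\frac{\lambda m}{8}I. \tag{6}$$

**Step 3: The partition.** Regress the observed $\Delta a_r$ on $\varphi(\theta_r)$ over $\mathcal R$ by least squares. By (2) and (6), the remainders $e_r$ change the coefficient matrix by at most $\mathsf P\alpha^3$.

The second-half noise is independent of $\mathcal R$. Its contribution has expected squared Frobenius norm at most $8p\nu^2\dim(\varphi)/(\lambda m)$. After dividing by $\alpha^2$, with probability $1-\delta$ we have, for all $i<l$,
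$$\|\hat M_{il}-M_{il}\|\le\mathsf P\alpha+\frac\nu\alpha\sqrt{\frac{8p\dim(\varphi)}{\lambda\delta}}<\frac{\kappa^5}{8}.$$
Join $i$ and $l$ when $\|\hat M_{il}\|\ge\kappa^5/8$. By Lemma 1, no edge joins different clients. By Lemma 2, every linked pair is joined. By (C4), the components are exactly $I_1,\dots,I_K$. This proves part 2.

**Step 4: Exact recovery.** Let $q=1$ and $\nu=0$. Define
$$V_i=\mathrm{span}\{\Delta w_r:r\in\mathcal R,\ \chi_i(w_r)=0\}.$$
These neurons have $\rho_{ri}=0$, so $V_i\subseteq\mathrm{span}\{x_l:l\ne i\}$.

If the inclusion were strict, some unit vector $(b_l)_{l\ne i}$ would satisfy $\sum_{l\ne i}\rho_{rl}b_l=0$ on all these neurons. By stability and (4), $|\rho_{rl}-\chi_l\langle a_r,\bar g_l\rangle|\le\mathsf P\alpha$ on $\mathcal R$. Therefore
$$\Big|\sum_{l\ne i}b_l(\chi_l-\chi_i\chi_l)\langle a_r,\bar g_l\rangle\Big|\le\mathsf P\alpha\qquad\text{for all }r\in\mathcal R.$$
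The sum is a linear function of $\varphi(\theta_r)$ whose coefficient vector has norm at least $\kappa$. This contradicts (6).

So the inclusion is an equality, and $\bigcap_{l\ne i}V_l=\mathbb Rx_i$. This gives $x_i$ exactly. Proposition 1 then gives $\rho$ and each client's first-layer update. ∎

## D Proof of Theorem 2

Let $L=\log(mn/\delta)$, and let $\mathsf Q$ denote a polynomial in $\Lambda$ and $L$ that may change between occurrences. Put $z_{ri}=\langle w_r,x_i\rangle$ and, in this section, $\gamma=\sqrt\kappa/100$. Let $(x_i^*)$ be the dual basis of the inputs in their span $\mathcal X$. Write $b_{-i}$ for $b$ with coordinate $i$ set to zero. Since $p=1$, each sample's signals have one sign, and $|\bar g_i|\ge\kappa$.

### D.1 A Small-Ball Bound on Half-Spaces

For a unit vector $x$, let $i=i(x)$ maximize $|\langle x,x_i\rangle|$, and choose $\varsigma\in\{\pm1\}$ with $\varsigma\langle x,x_i\rangle\ge0$. Define
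$$\mathcal E_\gamma(x)=\{w:\langle w,x\rangle\le-\gamma,\ \ \varsigma\langle w,x_i\rangle\le-\gamma\}.$$

**Lemma 4.** There is $\beta=1/\mathrm{poly}(\Lambda)$ with the following property. Let $\phi$ be $\sigma$ or $\mathbf 1[\,\cdot>0]$, and let $F(w)=b_0+\sum_lb_l\phi(\langle w,x_l\rangle)$. For standard Gaussian $w$,
$$\Pr\big[w\in\mathcal E_\gamma(x),\ |F(w)|\ge\beta\|b_{-i}\|\big]\ge\beta .$$

*Proof.* Assume $\|b_{-i}\|=1$. The general case follows by scaling, and the case $b_{-i}=0$ is then immediate. Let $t=c_1\kappa^2$ for a small absolute constant $c_1$.

Fix $l\ne i$. The projections of $x$ and $\varsigma x_i$ onto $x_l^\perp$ have inner product
$$|\langle x,x_i\rangle|-\varsigma G_{il}\langle x,x_l\rangle\ge0.$$
Both have squared norm at least $\kappa/2$, because $|G_{il}|\le1-\kappa$ and
$$2\langle x,x_l\rangle^2\le\langle x,x_l\rangle^2+\langle x,x_i\rangle^2\le1+|G_{il}|.$$
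Thus, given any value of $\langle w,x_l\rangle$ in $[0,t]$, the event $\mathcal E_{2\gamma}(x)$ has probability at least $1/4-6\gamma/\sqrt{\pi\kappa}\ge1/5$. Hence
$$\Pr\big[w\in\mathcal E_{2\gamma}(x),\ 0\le\langle w,x_l\rangle\le t\big]\ge t/15. \tag{7}$$

Let $v=\sum_{l\ne i}\xi_lx_l^*$ with independent standard Gaussians $\xi_l$. Then $\mathrm{Cov}(v)\preceq\kappa^{-1}I$. Take an independent $\bar w\sim N(0,I-t^2\mathrm{Cov}(v))$, so that both $w^\pm=\bar w\pm tv$ are standard Gaussian.

The event in (7) depends on a subspace of dimension at most three. On that subspace, the law of $\bar w$ is within total variation $O(t^2/\kappa)$ of the standard Gaussian. So (7) holds for $\bar w$ with $t/30$ on the right.

Now $S=F(w^+)-F(w^-)=\sum_{l\ne i}b_lD_l$, where
$$D_l=\phi(\langle\bar w,x_l\rangle+t\xi_l)-\phi(\langle\bar w,x_l\rangle-t\xi_l).$$
Given $\bar w$, the $D_l$ are independent and symmetric, and $|D_l|\le1+|\xi_l|$. Moreover, $|D_l|\ge t$ when $0\le\langle\bar w,x_l\rangle\le t$ and $|\xi_l|\ge1$. Therefore
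$$\mathbb E\big[S^2\mathbf 1\{\bar w\in\mathcal E_{2\gamma}(x)\}\big]\gtrsim t^3,\qquad\mathbb ES^4\lesssim1 .$$
By Paley–Zygmund, with probability $\gtrsim t^6$ we have both $\bar w\in\mathcal E_{2\gamma}(x)$ and $|S|\gtrsim t^{3/2}$.

The event $|t\langle v,x\rangle|>\gamma$ has probability at most $2e^{-\gamma^2\kappa/(2t^2)}$. For small $c_1$, this is less than half of the preceding probability. Outside this event, both $w^\pm$ lie in $\mathcal E_\gamma(x)$, since $\langle v,x_i\rangle=0$. One of them has $|F|\ge|S|/2$. So $\beta=ct^6$ works. ∎

Apply Lemma 4 conditionally on $a_r$, and use $\Pr[|a_r|\ge1]>0.3$. The events below form a class of VC dimension $O(n)$, since each is a bounded Boolean combination of half-spaces in $O(n)$ features. Uniform convergence gives the following with probability $1-\delta$. For every unit $x\in\mathcal X$, both choices of $\phi$, and all $b_0,b$, at least $\beta m/4$ neurons satisfy
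$$w_r\in\mathcal E_\gamma(x),\qquad|a_r|\ge1,\qquad\Big|b_0a_r+\sum_lb_l\phi(z_{rl})\Big|\ge\beta\|b_{-i}\|. \tag{8}$$

### D.2 Bounding the Effect of Local Steps

With probability $1-\delta$, all $|a_r|$ and $|z_{ri}|$ are $O(\sqrt L)$. In step $s$ of (1), each of these quantities changes by at most $\alpha\sum_{i\in I_k}|g_i^s|$ times their current maximum. Throughout the round, each therefore moves by less than $\omega:=C\alpha\Lambda\sqrt L\le\gamma$.

Define $E_{ri}=\rho_{ri}-a_r\bar g_i\chi_i(w_r)$. Then
$$\rho_{ri}=E_{ri}=0\ \text{ if }z_{ri}\le-\omega,\qquad|E_{ri}|\le\Lambda\omega+\mathsf Q\,\mathbf 1[|z_{ri}|<\omega],\qquad|\rho_{ri}|\le\mathsf Q. \tag{9}$$

Since $G\succeq\kappa I$, each vector $(z_{ri})_i$ is the sum of a $N(0,\kappa I)$ vector and an independent Gaussian vector. Given the latter, the indicators in row $r$ are independent, with means at most $\omega/\sqrt\kappa$. Different rows are independent.

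Chernoff bounds show that, with probability $1-\delta$, the absolute row sums of $E$ are at most $\mathsf Q(n\alpha+1)$ and its absolute column sums are at most $\mathsf Q\sqrt m$. The squared operator norm is at most their product:
$$\|E\|^2\le\mathsf Q(n+\sqrt m). \tag{10}$$
None of these events depends on the signals.

### D.3 Identifying the Inputs

**Lemma 5.** Let $x\in\mathcal X$ be a unit vector and $i=i(x)$. If $(\rho b)_r=0$ whenever $\langle w_r,x\rangle\le-\gamma$, then $b_{-i}=0$.

*Proof.* Apply (8) with $\phi=\mathbf 1[\,\cdot>0]$, $b_0=0$ and coefficients $\bar g_lb_l$. On the resulting set $\mathcal S$ of neurons, $|(Eb)_r|\ge\beta\kappa\|b_{-i}\|$. Taking root mean squares over $\mathcal S$ gives
$$\beta\kappa\|b_{-i}\|\le\frac{\|E\|}{\sqrt{\beta m/4}}\|b_{-i}\|+|b_i|\max_{r\in\mathcal S}|E_{ri}|.$$
By (10) and the width assumption, the first term on the right is at most half of the left side.

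If $\varsigma=1$, the last term is zero by (9), so $b_{-i}=0$.

If $\varsigma=-1$, the last term is at most $\Lambda\omega|b_i|$, so $\|b_{-i}\|\le\mathsf Q\alpha|b_i|$. Any $r\in\mathcal S$ has $|\rho_{ri}|\ge\kappa/2$ and $(\rho b)_r=0$. Hence
$$\tfrac\kappa2|b_i|\le\Big|\sum_{l\ne i}\rho_{rl}b_l\Big|\le\mathsf Q\sqrt{n/m}\;|b_i|.$$
The width assumption forces $b_i=0$, and then $b=0$. ∎

Taking $x=x_1$ and $x=x_2$ shows that $\rho$ has full column rank. So the $\Delta w_r$ span $\mathcal X$, and the decoder knows this space.

The decoder finds all nonzero $u\in\mathcal X$ for which some unit $x\in\mathcal X$ satisfies
$$\langle\Delta w_r,u\rangle=0\quad\text{whenever}\quad\langle w_r,x\rangle\le-\gamma .$$
By (9), every nonzero multiple of $x_i^*$ qualifies, with $x=x_i$. By Lemma 5 with $b_l=\langle x_l,u\rangle$, nothing else does. The lines $\mathbb Rx_i^*$ determine the lines $\mathbb Rx_i$, and hence the inputs and $\rho$.

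### D.4 Identifying the Partition

Let $\Theta_{il}=\sum_{s'<s}g_i^sg_l^{s'}$ if $i$ and $l$ share a client, and let $\Theta_{il}=0$ otherwise.

Fix $i$. A neuron with $z_{ri}\ge\gamma$ stays active on $x_i$, so $\rho_{ri}=\sum_sa_r^sg_i^s$. Substituting (1) for $a_r^s$ gives
$$\Big|\rho_{ri}-\bar g_ia_r-\alpha\sum_l\Theta_{il}\sigma(z_{rl})\Big|\le\alpha\Lambda^2\omega\qquad\text{whenever }z_{ri}\ge\gamma .$$
These are linear inequalities in the unknowns $\bar g_i$ and $(\Theta_{il})_l$. The decoder takes any solution.

Subtract the true solution, divide by $\alpha$, and apply (8) with $x=-x_i$ and $\phi=\sigma$. For every $l\ne i$,
$$|\hat\Theta_{il}-\Theta_{il}|\le2\Lambda^2\omega/\beta<\kappa^2/2 .$$
All terms in $\Theta_{il}$ have the same sign, so linked samples satisfy $\max(|\Theta_{il}|,|\Theta_{li}|)\ge\kappa^2$. Thresholding at $\kappa^2/2$ and taking connected components recovers the partition. Proposition 1 gives the individual updates. ∎

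## E Remaining Proofs

### E.1 Proof of Lemma 1

For a stable neuron, the indicators in (3) are constant. Expand the product over the steps of client $k$. The linear term is $\alpha\sum_{i\in I_k}\sum_s\chi_iH_i^s$. The quadratic term is
$$\alpha^2\sum_{i,l\in I_k}\chi_i\chi_l\sum_{s'<s}H_i^sH_l^{s'}.$$
Each $H_i^sH_l^{s'}$ is block diagonal, with lower block $G_{il}\,g_i^s(g_l^{s'})^\top$. The higher terms have total norm at most $\sum_{j\ge3}(\alpha\Lambda)^j/j!\le(\alpha\Lambda)^3$. Take the $a$ component and sum over the $K\le n$ clients. ∎

### E.2 Proof of Lemma 2

Choose a sign $\varsigma$ with $\langle v_i,\varsigma v_l\rangle\ge0$, and let $e$ be the unit bisector of $v_i$ and $\varsigma v_l$. It is within angle $\pi/4$ of both. By (C3), it is within angle $\pi/2-\kappa$ of every nonzero $g_i^s$ and $\varsigma g_l^s$. So all terms in the following sum have the same sign, and
$$|e^\top M_{il}e|=|G_{il}|\,\Big|\sum_{s\ne s'}\langle e,g_i^s\rangle\langle e,g_l^{s'}\rangle\Big|\ge\kappa(\kappa\sin\kappa)^2\ge\kappa^5/4 .\qquad∎$$

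### E.3 Proof of Lemma 3

Since $a$ is centered, isotropic and independent of $w$, the matrix $\mathbb E[\varphi\varphi^\top]$ is block diagonal. It suffices to treat the features $\chi_i\chi_l$ and $\chi_iw$ separately.

**Pair features.** Let $F=\sum_{i\le l}b_{il}\chi_i\chi_l$, with the convention $b_{li}=b_{il}$, and let $t=\kappa/(4n)$. Fix $i\ne l$ and write $w=w_\parallel+w_\perp$, where $w_\parallel\in\mathrm{span}(x_i,x_l)$.

On the box $|\langle w,x_i\rangle|,|\langle w,x_l\rangle|\le t$, we have $\|w_\parallel\|\le t\sqrt{2/\kappa}$. Each of the four quadrants of this box has probability $\gtrsim t^2$.

Call $w_\perp$ good if $|\langle w_\perp,x_j\rangle|>t\sqrt{2/\kappa}$ for all $j\ne i,l$. By (C1), each of these Gaussians has variance at least $\kappa$. So $w_\perp$ is good with probability at least $1-2nt/\kappa=1/2$, and some good $w_\perp$ has $\mathbb E[F^2\mid w_\perp]\le2\mathbb EF^2$.

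For this $w_\perp$, all $\chi_j$ with $j\ne i,l$ are constant on the box. Thus $F$ takes one value on each quadrant, and each value is $O(\|F\|_{L^2}/t)$. Their alternating sum is $b_{il}$, so $|b_{il}|\lesssim\|F\|_{L^2}/t$.

The two values with $\chi_l=0$ differ by $b_{ii}+\sum_{j\ne i,l}b_{ij}\chi_j$. Hence $|b_{ii}|\lesssim n\|F\|_{L^2}/t$. It follows that $\mathbb EF^2\ge\lambda_1\|b\|^2$, with $\lambda_1=c\kappa^2/n^5$.

**Linear features.** Let $F(w)=\langle V(w),w\rangle$, where $V(w)=\sum_i\chi_i(w)u_i$ and $\sum_i\|u_i\|^2=1$. The previous bound, applied to each coordinate, gives $\mathbb E\|V\|^2\ge\lambda_1$. Also $\|V\|^2\le n$.

Let $w'=\sqrt{1-\zeta^2}\,w+\zeta\xi$ with an independent standard Gaussian $\xi$. With probability at least $1-n\zeta$, the vectors $w$ and $w'$ have the same activation pattern. On that event,
$$F(w')-\sqrt{1-\zeta^2}\,F(w)=\zeta\langle V(w),\xi\rangle .$$
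Since $\mathbb E\langle V,\xi\rangle^4\le3n^2$, Cauchy–Schwarz gives
$$4\,\mathbb EF^2\ge\zeta^2\big(\lambda_1-\sqrt{3n^3\zeta}\big).$$
Take $\zeta=\lambda_1^2/(12n^3)$. ∎

### E.4 Proof of Proposition 2

Condition (C2) holds trivially in the first round.

For cross-entropy with label $y$ and predicted probabilities $\mathbf p$, a nonzero signal is $\eta|\mathcal B|^{-1}(e_y-\mathbf p)$. We have
$$\|e_y-\mathbf p\|\le\sqrt2(1-\mathbf p_y),\qquad\langle e_y-\mathbf p,\ e_y-\mathbf 1/p\rangle=1-\mathbf p_y .$$
The cosine of the signal with $e_y-\mathbf 1/p$ is therefore at least $(2-2/p)^{-1/2}$, so the angle is at most $\pi/4-1/(3p)$. For the logistic loss, every signal has the sign of the label. In both cases, the signal norms in one step sum to at most $\sqrt2\eta$. This gives the angle bound and the upper bound in (C3).

With probability $1-\delta$, at initialization we have $\|A\|\le2\sqrt m$, $\|Wx_i\|\le2\sqrt m$ and $\|f(x_i)\|_\infty\lesssim\sqrt{\log(np/\delta)}$ for all $i$. While the first two quantities are at most $3\sqrt m$, a step moves each of $W$ and $A$ by at most $3\sqrt2\eta$ in Frobenius norm. By induction, for $s\le1/\eta$ both have moved by at most $5$, and each $f(x_i)$ by at most $25$. Every sample used at such a step therefore has
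$$\|g_i^s\|\ge(\eta/N)\,e^{-O(\sqrt{\log(np/\delta)})}.$$
This completes (C3).

Each sample used at step $0$ is linked to every other sample of its client used at a step $1\le s\le1/\eta$. Both sets are nonempty, and together they cover $I_k$. This gives (C4).

Finally, for cross-entropy, coordinate $y$ of $\bar g_i$ is at least $\kappa/\sqrt2$ and all other coordinates are nonpositive. For the logistic loss, $y\bar g_i\ge\kappa$. An error below $\kappa/4$ preserves the largest coordinate or the sign. ∎

### E.5 Proof of Proposition 3

For part 1, let $N$ be the common dataset size. The aggregate is $-(\eta/N)\sum_i\nabla\ell_i$, evaluated at the broadcast model. It does not involve the partition.

For part 2, fix values for all activation indicators in all local steps. There are finitely many choices. Replacing each ReLU by multiplication with its prescribed indicator makes the aggregate a real-analytic map
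$$\Phi:(S^{d-1})^n\to\mathbb R^{m(d+1)}.$$
Outside a closed null set, $\Phi$ has constant rank. There it is locally a projection in suitable coordinates, with fibers of positive dimension.

Consider the inputs that produce these indicators and on which the decoder is correct. This set meets each fiber in at most $n!$ points, so it is null by Fubini's theorem. Take the union over the choices of indicators. ∎

### E.6 Proof of Theorem 3

The pooled inputs and Proposition 1 give $\rho$. On rows where $\rho_{ri}\ne0$, the neuron was active when sample $i$ was used. So (1) gives, on those rows,
$$\rho_{\cdot i}=Ag_i+\alpha\sum_{l\prec i}\langle g_l,g_i\rangle h_l . \tag{11}$$
On all rows, (1) also gives
$$h_i=\sigma\Big(Wx_i+\alpha\sum_{l\prec i}G_{li}\,\rho_{\cdot l}\Big). \tag{12}$$

Maintain a set $D$ of samples whose vectors $h_l$ are known, starting from $D=\emptyset$. Find $i\notin D$ such that $\rho_{\cdot i}$, restricted to its support, lies in the span of the restricted columns of $[A,(h_l)_{l\in D}]$. By (11), any $\prec$-minimal sample outside $D$ qualifies.

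The rank assumption makes the representation unique, so any representation found must be (11). Its nonzero coefficients on the $h_l$ identify $\{l:l\prec i\}$. Compute $h_i$ from (12) and add $i$ to $D$.

After $n$ iterations, the relation $\prec$ is known. Each client takes at least two steps, so the connected components of $\prec$ are the clients. Its levels within a component are that client's minibatches, in order. ∎
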